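# The Limits of Effective Algorithms for the Multistage Facility Location Problem on a Tree-Like Network with Nonlinear Fees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gimadi and Shevyakov solve the three-stage facility location problem on a tree in time $O(nm^6)$ when the transportation fee equals the path length. We determine how far this restriction can be relaxed. Let the fee be a fixed nondecreasing function $\varphi$ of the length, subject to mild smoothness and computability conditions, and fix the number of stages $k\ge2$. If $\varphi$ is concave and piecewise linear, or takes finitely many values, then polynomially many arithmetic operations suffice. For every other such $\varphi$ the problem is strongly NP-hard on trees of height two. For concave piecewise linear $\varphi$ with rational coefficients, the exponent of the running time must grow linearly with the number of pieces, assuming the Exponential Time Hypothesis. On a path, for every concave $\varphi$ in our class that is not piecewise linear, the two-stage problem is polynomial and the three-stage problem is NP-hard.

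**Keywords:** Multistage facility location problem · Tree-like network · Nonlinear fees · NP-hardness · Complexity dichotomy

## 1 Introduction

In a $k$-stage facility location problem, each unit of product visits $k$ facilities on its way to a client, and each of the $k$ shipments is paid for separately. The price of a shipment need not be proportional to its length: a carrier may charge for loading, discount long hauls, or price by zones. Let $n$ be the number of nodes, and let $m$ bound the number of sites of one stage. The exact algorithms closest to our subject fall into two groups.

1. *One stage.* The problem is polynomial on trees [11], and remains so when the fee is an arbitrary nondecreasing function of the distance [13].

2. *Several stages.* Gimadi [6] gave a polynomial algorithm on a path for any number of stages. On a tree, Gimadi and Kurochkin [7] obtained time $O(nm^3)$ for two stages, and Gimadi and Shevyakov [8] obtained $O(nm^6)$ for three. All these results take the fee to be the distance itself.

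Concave fees in general metrics were studied in [2], for one stage and from the viewpoint of approximation. The recent hardness results on trees in [1,14] rely on capacities. We know of no earlier classification of nonlinear fees for several stages.

The first group suggests that the restriction in the second might be dropped. In this article we show that, among the *regular* fee functions of Sect. 2, it can be relaxed to exactly two families unless P = NP. These are the concave piecewise linear functions and the functions with finitely many values. We call them *simple*. For fixed $k$ the picture is as follows; the first column was known.

| Network and fee function | $k=1$ | $k=2$ | $k\ge3$ |
|---|---|---|---|
| Tree; simple | polynomial | polynomial | polynomial |
| Tree; regular, not simple | polynomial | strongly NP-hard | strongly NP-hard |
| Path; regular, concave, not simple | polynomial | polynomial | NP-hard |

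For example, with the fee $\sqrt d$, which is still a metric, the three-stage problem is NP-hard even on a path. For a concave function with $p$ linear pieces, the bound of [8] extends to $O(nm^{5p+1})$. Under the Exponential Time Hypothesis the linear growth of this exponent cannot be avoided.

## 2 The General Formulation and Definitions

We are given a tree on the node set $N=\{1,\dots,n\}$ with positive rational edge lengths, and $d_{ij}$ denotes the distance in it. Node $j$ has a demand $b_j\ge0$. Stage $r$, $1\le r\le k$, has a set of sites $M_r\subseteq N$ with $|M_r|\le m$ and opening costs $g_i^r\ge0$. Demands and costs are rational. A *facility* is a pair $(r,i)$ with $i\in M_r$.

A *tariff* is a nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$. It defines the fees $c_{ij}=\varphi(d_{ij})$. For nonempty sets $I_r\subseteq M_r$ of open sites put

$$D_{k+1}(u)=0,\qquad D_r(u)=\min_{i\in I_r}\{c_{ui}+D_{r+1}(i)\}.$$

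Thus $D_1(j)$ is the least fee of a *route* $j,i_1,\dots,i_k$ with $i_r\in I_r$. The paths between consecutive nodes of a route are its *legs*. Problem $P_k(\varphi)$ is

$$\sum_{r=1}^k\sum_{i\in I_r}g_i^r+\sum_{j\in N}b_jD_1(j)\to\min .$$

Both $k$ and $\varphi$ are fixed, and constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on them. The problem of [8] has $k=3$ and $\varphi(s)=s$.

A tariff is *polygonal* if $\varphi(s)=\min_h(\mu_h+\lambda_hs)$ for all $s>0$, for some finite list of pairs $\mu_h,\lambda_h\ge0$. Its *number of pieces* is the length of the shortest such list, plus one if $\varphi(0+)>0$. A *step* tariff takes finitely many values. Tariffs of these two kinds are *simple*.

A tariff is *regular* if it satisfies the following conditions.

- **(R1)** Finitely many rational points divide $(0,\infty)$ into open intervals on which $\varphi$ is twice continuously differentiable.
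- **(R2)** For rational $s$ in any fixed bounded range, $\varphi(s)$ can be computed within $2^{-l}$ in time polynomial in $l$ and the bit length of $s$.
- **(R3)** For some $\theta>0$ we have $\varphi(s)-\varphi(0+)=O(s^\theta)$ as $s\to0+$.

Examples are $s^\alpha$ for rational $\alpha>0$, $\ln(1+s)$, $1-e^{-s}$, and tariffs made of finitely many polynomial pieces with rational data.

**Remark 1.** For our algorithms we count arithmetic operations, comparisons and evaluations of $\varphi$. Our reductions are ordinary polynomial-time reductions to the task of finding an optimal solution. They never compare irrational numbers exactly. Where $\varphi'$ is needed, it is approximated by a difference quotient, using (R1) and (R2).

**Remark 2.** The Exponential Time Hypothesis (ETH) has two consequences that we use [3,10]. Vertex Cover cannot be solved in time $2^{o(|V|+|E|)}$. Also, for some $\delta_0>0$, 3-Colouring cannot be solved in time $O(2^{\delta_0|V|})$.

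## 3 Main Statements

The algorithms of [7,8] rest on the fact that a subtree needs only a bounded number of outside facilities. We first extend this idea to simple tariffs. Put

$$\omega=1+\frac{p(k-1)(k+2)}2$$

for a polygonal tariff with $p$ pieces, and $\omega=\sum_{r=1}^k(k-r+1)p^{k-r}$ for a step tariff with $p$ values.

**Lemma 1.** *Let $\varphi$ be simple, and fix the open sets $I_1,\dots,I_k$. There are sets $B_v$, $v\in N$, of at most $\omega$ open facilities each, such that $B_v$ contains the facilities of a cheapest route of $v$, and for each facility $f$ the set $\{v: f\in B_v\}$ is empty or connected.*

*Proof.* Let $\pi_r(u)$ be the site $i\in I_r$ that lexicographically minimizes the triple

$$\bigl(c_{ui}+D_{r+1}(i),\ d_{ui},\ i\bigr).$$

Let $X_r(v)$ be the set of sites $\pi_r(u)$ over all $u$ such that the path from $u$ to $\pi_r(u)$ contains $v$. Take two such legs, with ends $i=\pi_r(u)$ and $i'=\pi_r(u')$. Since both contain $v$,

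$$d_{ui'}+d_{u'i}\le d_{ui}+d_{u'i'}. \tag{1}$$

We show that $i=i'$ in each of two cases.

(a) Suppose $D_{r+1}(i)=D_{r+1}(i')$. Monotonicity of $\varphi$ and the choice of $\pi_r$ give $d_{ui'}\ge d_{ui}$ and $d_{u'i}\ge d_{u'i'}$. By (1) both are equalities. So $i$ and $i'$ tie in the first two coordinates, both for $u$ and for $u'$, and hence $i=i'$.

(b) Suppose $\varphi$ is polygonal, and the same function $\mu_h+\lambda_hs$ gives the fees of both legs. This function majorizes $\varphi$, so (1) yields $c_{ui'}+c_{u'i}\le c_{ui}+c_{u'i'}$. Hence $i$ and $i'$ tie in the first coordinate for both nodes. Therefore $d_{ui'}\ge d_{ui}$ and $d_{u'i}\ge d_{u'i'}$, and we finish as in (a).

By (a), $|X_k(v)|\le1$. For a step tariff, $D_{r+1}$ takes at most $p^{k-r}$ values, so $|X_r(v)|\le p^{k-r}$. For a polygonal tariff, (b) gives $|X_r(v)|\le p$; if $\varphi(0+)>0$, the extra piece accounts for the leg of length zero at $v$.

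Let $B_v$ consist of the facilities $(r,i)$ with $1\le r\le k$ and $i\in X_r(v)$, together with their successors under $\pi_{r+1},\dots,\pi_k$. Then $|B_v|\le\omega$. Since $\pi_1(v)\in X_1(v)$, the set $B_v$ contains a cheapest route of $v$. Finally, $\{v:f\in B_v\}$ is the union of all walks $u,\pi_r(u),\pi_{r+1}(\pi_r(u)),\dots$ that end in $f$. These walks share their last node, so their union is connected. ∎

For any other regular tariff, clients at slightly different distances from one node can prefer arbitrarily many different facilities beyond that node. The next lemma makes this precise.

**Lemma 2.** *Let $\varphi$ be regular and not simple. For all large $\nu$ one can find, in time polynomial in $\nu$, positive rationals $x_v,y_v,z_v=O(1)$, $1\le v\le\nu$, with a common denominator $O(\nu^5)$, such that*

$$y_1<\dots<y_\nu<\min_v x_v,\qquad |z_u-z_v|\le2y_1,\qquad \varphi(z_1)\ge\dots\ge\varphi(z_\nu), \tag{2}$$

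$$\varphi(x_v+y_u)+\varphi(z_u)\ge\varphi(x_v+y_v)+\varphi(z_v)+\tfrac12\nu^{-4}\qquad(u\ne v). \tag{3}$$

*Proof.* Put $s_v=v/\nu^2$. We first find constants $t>0$ (rational), $\lambda>0$ and $K\ge0$, and multiples $\xi_v=O(1/\nu)$ of $\nu^{-5}$, such that the functions

$$W(s)=-\lambda s+Ks^2,\qquad f_v(s)=\varphi(t+\xi_v+s)+W(s)$$

satisfy

$$f_v(s_u)\ge f_v(s_v)+\tfrac34\nu^{-4}\qquad(u\ne v). \tag{4}$$

As $\varphi$ is not polygonal, one of three cases holds.

*Case 1: $\varphi''(t)\ne0$ at a rational $t$ in an interval of smoothness.* Near $t$ the derivative is nonnegative and strictly monotone, so $\lambda=\varphi'(t)$ is positive. Take an integer $K\ge|\varphi''(t)|+1$. By the inverse function theorem, the equation

$$\varphi'(t+\xi_v+s_v)=\lambda-2Ks_v$$

has a solution $\xi_v=O(1/\nu)$. Then $f_v'(s_v)=0$ and $f_v''\ge2$ on $[0,1/\nu]$. Hence $f_v(s_u)-f_v(s_v)\ge\nu^{-4}$. Rounding $\xi_v$ changes this difference by $O(\nu^{-5})$.

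*Case 2: $\varphi$ is piecewise linear and is continuous at a point $t>0$ where its slope increases from $a$ to $a'$.* Take a rational $\lambda\in(a,a')$, $K=0$ and $\xi_v=-s_v$. Then $f_v(s_u)-f_v(s_v)\ge\min(\lambda-a,a'-\lambda)\,\nu^{-2}$.

*Case 3: $\varphi$ is piecewise linear and $J=\varphi(t+)-\varphi(t-)>0$ at some $t>0$.* Take an integer $\lambda$ exceeding the slope to the left of $t$ by at least 1. Put $K=0$ and $\xi_v=-s_v-\nu^{-3}$. Then $f_v(s_u)-f_v(s_v)$ is at least $\nu^{-2}$ for $u<v$, and at least $J-\lambda/\nu$ for $u>v$.

This proves (4). As $\varphi$ is not a step tariff, $\varphi'(z)>0$ at some rational $z$ in an interval of smoothness. So there are numbers $z_v=z+O(1/\nu)$, with $z_v-z$ a multiple of $\nu^{-5}$, such that

$$\varphi(z_v)=\varphi(z)+W(s_v)+O(\nu^{-5}).$$

These values decrease in $v$, because $W(s_v)-W(s_{v+1})=\Omega(\nu^{-2})$. Put $y_v=t/4+s_v$ and $x_v=3t/4+\xi_v$. Then (2) holds, and (4) gives (3). The roots above are found to accuracy $O(\nu^{-5})$ by bisection. ∎

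These lemmas lead to the classification on trees.

**Theorem 1.** *For a simple tariff, $P_k(\varphi)$ on a tree can be solved in $O(nm^\omega)$ operations. For a polygonal tariff with $p$ pieces this is $O(nm^{2p+1})$ when $k=2$, and $O(nm^{5p+1})$ when $k=3$.*

**Theorem 2.** *Let $\varphi$ be regular and not simple, and let $k\ge2$. Then $P_k(\varphi)$ is strongly NP-hard on trees of height two: all data may have polynomially bounded numerators and a polynomially bounded common denominator. Under ETH, these instances cannot be solved in time $2^{o(n)}$.*

Since $m\le n$, the next theorem shows that for fixed $k$ the exponent in Theorem 1 has the right order in the number of pieces.

**Theorem 3.** *Under ETH there are absolute constants $\delta>0$ and $p_0$ such that the following holds. For every $k\ge2$ and every polygonal tariff with rational coefficients and $p\ge p_0$ pieces, $P_k(\varphi)$ on trees cannot be solved in time $O(n^{\delta p})$, even if all numbers have $O(\log n)$ bits.*

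On a path the transition occurs one stage later.

**Theorem 4.** *Let the network be a path, and let $\varphi$ be concave.*

*(a) $P_2(\varphi)$ can be solved in $O(n^3m^5)$ operations.*

*(b) If $\varphi$ is regular and not polygonal, then $P_k(\varphi)$ is NP-hard for every $k\ge3$.*

We prove the lower bounds in Sect. 4 and the upper bounds in Sect. 5.

## 4 Description of the Reductions

Nodes not named as clients have demand zero. A site is *free* if its opening cost is zero. We may assume that all free sites are open.

Let $H=(V,E)$ be a graph with $V=\{1,\dots,\nu\}$ and $E\ne\emptyset$. By adding isolated vertices we may assume that $\nu$ is large. Consider a network with one client for each edge $e\in E$, in which the sites of one stage are indexed by $V$ and all other sites are free. Let $C_e(w)$ be the least fee of a route of client $e$ through site $w\in V$. Put $\bar C_e=\max_{w\in e}C_e(w)$.

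**Lemma 3.** *Suppose that a given rational $\Gamma>0$ satisfies*

$$C_e(w)\ge\bar C_e+\Gamma\qquad(e\in E,\ w\notin e). \tag{5}$$

*Then one can compute, in polynomial time, demands and opening costs for which the open sites of $V$ in every optimal solution form a minimum vertex cover of $H$.*

*Proof.* Give each client the demand $b=\lceil2/\Gamma\rceil$, and give site $w$ the cost

$$g_w=1+b\sum_{e\ni w}\bigl(\bar C_e-C_e(w)\bigr).$$

Let $S\subseteq V$ be open. Charge to edge $e$ its transportation cost and its terms in $\sum_{w\in S}g_w$. If the cheaper end of $e$ is open, its term raises the charge to exactly $b\bar C_e$. If only the other end is open, the charge is again $b\bar C_e$. If neither is open, the charge is at least $b\bar C_e+2$.

After subtracting $b\sum_e\bar C_e$, a vertex cover $S$ therefore costs $|S|$. A set $S$ missing $l\ge1$ edges costs at least $|S|+2l\ge\tau+1$, where $\tau$ is the vertex cover number.

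Finally, replace each $g_w$ by a multiple of $1/(6\nu)$ within $1/(3\nu)$ of it. The cost of any solution changes by at most $1/3$, so the conclusion is preserved. ∎

### 4.1 Trees of Height Two

*Proof of Theorem 2.* Take the numbers of Lemma 2. The root has sons $a_v$, $v\in V$, at distances $y_v$. These are the sites of stage 1. Each $a_v$ has a son $a_v'$ at distance $z_v$, which is a free site of stages $2,\dots,k$. For an edge $e=\{v,u\}$ with $v<u$, attach client $e$ to $a_u$ by an edge of length $x_v-y_u$. This client is at distance $x_v$ from the root.

By (2), $a_w'$ is a nearest site of stage 2 to $a_w$. Hence

$$C_e(w)=\varphi(x_v+y_w)+\varphi(z_w)\quad(w\ne u),$$

$$C_e(u)=\varphi(x_v-y_u)+\varphi(z_u)\le C_e(v).$$

Now (3) gives (5) with $\Gamma=\nu^{-4}/2$, and Lemma 3 completes a reduction from Vertex Cover. The numbers have the stated size, and $n=1+2|V|+|E|$. The claim under ETH follows from Remark 2. ∎

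**Remark 3.** The structural property also fails, with no complexity assumption. In the tree above make all sites free and remove the clients. Add a son $j$ of the root at distance $y_1$, and attach to it $\nu$ clients of unit demand at distances $x_v-y_1$. By (3), in every optimal solution the subtree of $j$ uses $\nu$ outside facilities of stage 1. For the linear tariff one such facility suffices [8, Theorem 1].

### 4.2 The Number of Pieces

*Proof of Theorem 3.* Let $\lambda_1,\dots,\lambda_q$ be the distinct positive slopes of $\varphi$, so $q\ge p-2$. Fix a rational $t_h$ in the interior of the piece with slope $\lambda_h$, and put $y=\frac12\min_ht_h$.

We use the standard grouping of a 3-Colouring instance [3, Chap. 14]. After padding, divide its $\nu$ vertices into $q$ equal groups. Denote the $L=3^{\nu/q}$ colourings of group $h$ by $(h,a)$, $1\le a\le L$. Colourings of two different groups are *compatible* if together they properly colour the union of these groups. We must decide whether one colouring can be chosen from each group so that all pairs are compatible.

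Let $\eta>0$ be a small rational constant depending on $\varphi$. Assume $L$ is large, and put $\varepsilon=L^{-4}$.

**Sites.** For each $(h,a)$, take a branch of length $y-\eta\lambda_h$ from the root. Its end is the site $(h,a)$ of stage 1. Attach to this site a free site of stages $2,\dots,k$ at distance

$$t_1+(\eta\lambda_h^2/2+a\varepsilon)/\lambda_1 .$$

For small $\eta$ this is the nearest free site.

A client of *type $h$* is a leaf at distance $t_h-y$ from the root. If its path to $(h',a')$ passes through the root, its fee through that site is

$$K_h+\tfrac12\eta(\lambda_h-\lambda_{h'})^2+a'\varepsilon,\qquad\text{where }K_h=\varphi(t_h)+\varphi(t_1)-\tfrac12\eta\lambda_h^2. \tag{6}$$

**Clients.** For each $h$, attach to the root one client of type $h$ with demand $L$. Next, for all $h\ne h'$, $1\le a'\le L$ and $0\le l<L$, attach a client of type $h$ to the branch of $(h',a')$. Its point of attachment is at distance

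$$\frac{\tfrac12\eta(\lambda_h-\lambda_{h'})^2+(a'-l)\varepsilon}{2\lambda_h}$$

from the root. This distance is positive and $O(\eta)$. The path from the client to $(h',a')$ is shortened by twice this amount, and its length stays in piece $h$. So its fee through $(h',a')$ is $K_h+l\varepsilon$, while its other fees are given by (6).

For fixed $h,h',a'$ and $1\le a\le L$, put $f(a)=2a^2+1$ if $(h,a)$ and $(h',a')$ are compatible, and $f(a)=2a^2$ otherwise. Put $f(0)=f(-1)=0$. The client with index $l$ receives the demand $b_l=f(l+1)-2f(l)+f(l-1)$. Then $2\le b_l\le6$, and

$$\sum_{l=0}^{L-1}b_l\max(a-l,0)=f(a)\qquad(1\le a\le L). \tag{7}$$

**Costs.** Let $Q_h=O(L^2)$ be the total demand of type $h$. The opening cost of $(h,a)$ is

$$1-\varepsilon Q_ha+2\varepsilon(q-1)a^2=1+O(1/L).$$

Subtract $\sum_hQ_hK_h$ from the objective. Every client still makes a nonnegative contribution. A solution with no open site in some group costs $\Omega(L)$, because of the client of that type attached to the root. A solution with more than $q$ open sites of stage 1 costs at least $q+1-o(1)$.

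Now let exactly one site $(h,a_h)$ be open in each group. A client of type $h$ contributes $a_h\varepsilon$ per unit. If it lies on an open branch and has index $l$, this is reduced by $\varepsilon\max(a_h-l,0)$. By (7), the linear and quadratic terms cancel against the opening costs. The total is $q-2\varepsilon\chi$, where $\chi$ is the number of compatible pairs among the chosen colourings. Thus an optimal solution decides 3-colourability.

The tree has $n=O(9^{\nu/q})$ nodes and is built in time $9^{\nu/q}\nu^{O(1)}$. Put $\delta=\delta_0/7$ and $p_0=\max(4,2/\delta)$, so that $p\le2q$. An $O(n^{\delta p})$ algorithm would solve 3-Colouring in time $O(81^{\delta\nu})=O(2^{\delta_0\nu})$, contrary to Remark 2. ∎

### 4.3 Three Stages on a Path

A path has no branches by which a client can reach a second cheap site. We use the additional stage for this purpose. First we need a special form of Vertex Cover, based on the queue layout of leveled planar graphs of Heath and Rosenberg [9].

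**Lemma 4.** *Vertex Cover is NP-hard for graphs on $\{1,\dots,\nu\}$ whose edges are given as short or long, subject to two conditions. Each short edge has the form $\{u,u+1\}$. For long edges $\{u<v\}$ and $\{u'<v'\}$, the inequality $u<u'$ implies $v\le v'$.*

*Proof.* Vertex Cover is NP-hard on planar graphs [5]. Take a straight-line plane drawing on a polynomial grid [4], and shear it so that the vertices have distinct ordinates. Draw a horizontal line through each vertex, and one more between any two consecutive lines. Subdivide the edges where they cross the lines.

If an edge receives an odd number of new vertices, split one of them into two consecutive vertices on its line, joined by a short edge. One keeps the lower neighbour and the other keeps the upper neighbour. Every edge now has an even number of new vertices. Inserting two vertices into an edge raises the vertex cover number by exactly one.

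Number the vertices line by line, from left to right. The edges between consecutive lines are long. They satisfy the second condition because they do not cross. ∎

*Proof of Theorem 4(b).* Put $\psi(s)=\varphi(s)-\varphi(0+)$ for $s>0$, and $\psi(0)=0$. As $\varphi$ is regular, concave and not polygonal, there are positive rationals $t,\kappa$ and $\eta<t/2$ such that $\psi''$ is continuous and at most $-\kappa$ on a neighbourhood of $[t-\eta,t+\eta]$. Put $\sigma=\psi'(t)$ and $a=\psi'(t-\eta)>\sigma$. By concavity and monotonicity,

$$\psi(s)\ge as\ \text{ on }[0,\eta],\qquad 0\le\psi'\le\sigma\ \text{ on }[t,t+\eta]. \tag{8}$$

Let $H$ be as in Lemma 4. We always write $e=\{u,v\}$ with $u<v$.

**Step 1: ranks.** For a long edge put $r_e=\nu v+u$ and $w_e=v$. For a short edge put $r_e=\nu u$ and $w_e=u$. The numbers $r_e$ are distinct. For $w\in V$ put

$$T_w=\nu(w+1)-\tfrac23,\qquad S_w=\tfrac23+\max\bigl(\{\nu(w+1)-1\}\cup\{r_e: e\text{ long},\ u\le w\}\bigr).$$

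All these numbers lie in $[1,2\nu^2]$, and $S_w\ge T_w+\frac13$. Clearly $r_e<T_w$ if and only if $w\ge w_e$.

For a long edge, $r_e<S_w$ if and only if $w\ge u$. One direction is immediate. For the other, let $w<u$. Then $r_e\ge\nu(w+1)$. Moreover, any long edge $\{u'<v'\}$ with $u'\le w$ has $u'<u$ and $v'\le v$, so its rank is at most $r_e-1$.

**Step 2: slopes.** Put $\Delta=\eta/(4\nu^2)$, $\gamma=\kappa\Delta/3$ and

$$x_e=t+\Delta r_e,\qquad \sigma_e=\psi'(x_e),\qquad \alpha_w=\psi'(t+\Delta S_w),\qquad \beta_w=\psi'(t+\Delta T_w).$$

These slopes lie in $[\kappa\eta/2,\sigma]$. By Step 1, $\beta_w-\alpha_w\ge\gamma$, and

$$\beta_w-\sigma_e\le-\gamma\ \text{ if }w\ge w_e,\qquad \beta_w-\sigma_e\ge\gamma\ \text{ if }w<w_e. \tag{9}$$

For a long edge we also have

$$\alpha_w-\sigma_e\le-\gamma\ \text{ if }w\ge u,\qquad \alpha_w-\sigma_e\ge\gamma\ \text{ if }w<u. \tag{10}$$

**Step 3: the path.** Put $\rho=\nu^{-3}$, $y_w=\rho^{\nu+w}$ and $\varepsilon=y_1^2$. Since $\gamma=\Theta(\nu^{-2})$, we have $\rho=o(\gamma)$ and $\varepsilon=o(\gamma y_\nu)$. Define positive numbers $z_w$, $h_w$ and, for long edges, $\ell_e$ by

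$$\psi(z_w)=\alpha_wy_w,\qquad \psi(h_w)+\beta_wh_w=(\beta_w-\alpha_w)y_w,\qquad \psi(\ell_e)+\sigma_e\ell_e=\tfrac12\gamma y_u. \tag{11}$$

By continuity and (8), these numbers exist and satisfy

$$z_w\le(\sigma/a)y_w,\qquad h_w\le y_w/2,\qquad \ell_e\le y_u.$$

Concavity and (R3) give $|\psi(s)-\psi(s')|\le\psi(|s-s'|)=O(|s-s'|^\theta)$. So bisection yields positive rational approximations from below, with polynomially many bits, that satisfy (11) within $\varepsilon$. From now on we use these approximations.

The nodes of the path are the following distinct points of the real line:

- the clients $x_e$;
- the free sites of stage 1, namely $y'_w=y_w-h_w$ and, for long edges, $x'_e=x_e+\ell_e$;
- the sites $y_w$ of stage 2, which are indexed by $V$;
- the free sites $y_w+z_w$ of stages $3,\dots,k$.

The site of stage 3 nearest to $y_w$ is $y_w+z_w$, since every other one is at distance at least $(1-2\rho)y_w>z_w$. In a cheapest route of a client through $y_w$, the first three legs have positive length and the others have length zero. Replacing $\varphi$ by $\psi$ thus lowers every $C_e(w)$ by the same amount $3\varphi(0+)$.

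**Step 4: routes.** The *excess* of a route of client $e$ is its fee under $\psi$ minus $\psi(x_e)$. All distances from a point $x_f$ or $x'_f$ to a point $y_w$ or $y'_w$ lie in $[t,t+\eta]$. A route through $y_w$ and $y_w+z_w$ has four possible kinds of first facility.

(i) *The site $y'_w$.* By Taylor's formula and (11), the excess is

$$-\sigma_ey'_w+\psi(h_w)+\psi(z_w)+O(\varepsilon)=(\beta_w-\sigma_e)y'_w+O(\varepsilon).$$

(ii) *The site $x'_e$, if $e$ is long.* The excess is

$$\psi(\ell_e)+\sigma_e(\ell_e-y_w)+\psi(z_w)+O(\varepsilon)=\tfrac12\gamma y_u+(\alpha_w-\sigma_e)y_w+O(\varepsilon).$$

(iii) *A site $y'_s$ with $s\ne w$.* Here $|y'_s-y_w|\ge(1-2\rho)y'_s$. By (8), the excess is at least $(a(1-2\rho)-\sigma)y'_s>0$.

(iv) *A site $x'_f$ with $f\ne e$.* Here $d=|x'_f-x_e|$ lies in $[\Delta/2,\eta]$. By (8), the excess is at least $ad-\sigma(d+y_w)>0$.

**Step 5: the gap.** For $w=v$, route (i) has excess at most $-\gamma y_v/3$, by (9). For $w=u$ there is a route with excess at most $-\gamma y_u/3\le-\gamma y_v/3$. If $e$ is short, it is route (i), by (9). If $e$ is long, it is route (ii), by (10).

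Now let $w\notin e$. If $w<v$, then $w<w_e$, so route (i) has positive excess. If $w>v$, its excess is at least

$$-\sigma\rho y_v-O(\varepsilon)\ge-\gamma y_v/6.$$

Route (ii) has positive excess. For $w<u$ this follows from (10). For $w>u$ the excess is at least $(\gamma/2-\sigma\rho)y_u-O(\varepsilon)>0$. Routes (iii) and (iv) always have positive excess.

Thus (5) holds with $\Gamma=\gamma y_\nu/6$, a number with $O(\nu\log\nu)$ bits. Lemmas 3 and 4 complete the proof. ∎

## 5 The Algorithms

### 5.1 Simple Tariffs on a Tree

*Proof of Theorem 1.* A *state* is a set $B$ of at most $\omega$ facilities that includes one of every stage. Let $g(B)$ be its opening cost, and let $c_j(B)$ be the least fee of a route of $j$ within $B$.

**Algorithm $\mathcal A$.** Root the tree. From the leaves upwards, compute for every node $j$ and state $B$

$$F_j(B)=g(B)+b_jc_j(B)+\sum_{t\text{ a son of }j}\ \min_{A\subseteq B}\{G_t(A)-g(A)\},$$

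where $G_t(A)=\min\{F_t(B'):B'\supseteq A\}$. Take the best state at the root, recover the other states by backtracking, and open their union.

Opening costs are nonnegative, so the term of a son $t$ equals $\min_{B'}\{F_t(B')-g(B\cap B')\}$. The algorithm therefore minimizes

$$\sum_{j\in N}\bigl(b_jc_j(B_j)+g(B_j\setminus B_{\mathrm{father}(j)})\bigr) \tag{12}$$

over all families of states, where the set subtracted at the root is empty. In (12) each facility of $\bigcup_jB_j$ is paid for at least once. Hence the returned solution costs at most the minimum of (12).

Conversely, apply Lemma 1 to an optimal solution. By connectivity, the resulting family pays for each facility at most once. So the minimum of (12) is at most the optimum.

There are $O(m^\omega)$ states, each with a bounded number of subsets. The necessary distances are found in $O(nm)$ operations. The total is $O(nm^\omega)$. ∎

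### 5.2 Two Stages on a Path

We use a counterpart of the no-crossing rule for transportation on a line with concave costs [12].

*Proof of Theorem 4(a).* Number the nodes along the path. Take an optimal solution with the smallest $|I_1|$. Let $\zeta(j)$ be the site of $I_2$ nearest to $j$, and let $\pi(j)\in I_1$ minimize $c_{ji}+D_2(i)$. In both definitions break ties to the left. Then $\zeta$ is nondecreasing. Call the sets $\pi^{-1}(i)$ *blocks*.

Each $i\in I_1$ lies in its own block. Otherwise $c_{ii'}+D_2(i')\le D_2(i)$ for some other $i'\in I_1$. Concave fees obey the triangle inequality, so $i$ could be closed at no loss.

No two blocks alternate, that is, there are no $j_1<j_2<j_3<j_4$ with $\pi(j_1)=\pi(j_3)\ne\pi(j_2)=\pi(j_4)$. To see this, let $i,i'\in I_1$ have coordinates $y<y'$, and put

$$h(x)=\varphi(|x-y|)-\varphi(|x-y'|),\qquad h_0=D_2(i')-D_2(i).$$

The function $h$ is nonpositive and nonincreasing for $x\le y$. It is nondecreasing on $[y,y']$, and it is nonnegative and nonincreasing for $x\ge y'$. The block of $i$ lies in $\{h\le h_0\}$, and the block of $i'$ lies in $\{h>h_0\}$. The first set is an interval if $h_0<0$, and the second is an interval if $h_0\ge0$. Either case excludes alternation.

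A *plan* on a segment $[u,v]$ consists of labels $\zeta(u-1),\dots,\zeta(v)\in M_2$ and a partition of the segment into blocks, each containing a centre $i\in M_1$. It pays:

- $g^1_i$ for each centre $i$;
- $b_j(c_{ji}+c_{i\zeta(i)})$ for each node $j$ in the block of $i$;
- $g^2_{\zeta(j)}$ for each $j\in[u,v]$ with $\zeta(j)\ne\zeta(j-1)$.

With $g^2_{\zeta(0)}$ added, a plan on $[1,n]$ costs at least as much as the solution that opens its centres and labels. The optimal solution above, with $\zeta(0)=\zeta(1)$, gives a plan that pays for no facility twice.

We use $(\min,+)$ products of matrices indexed by $M_2$. Rows stand for $\zeta(u-1)$ and columns for $\zeta(v)$. Let $U(l,l)=0$ and $U(l,l')=g^2_{l'}$ for $l\ne l'$. Let $U^l$ agree with $U$ in column $l$ and equal $+\infty$ elsewhere. Minima, and sums with a scalar, are taken entrywise.

**Algorithm $\mathcal B$.** On empty segments let $A$ and $B^{il}$ be the $(\min,+)$ identity. For segments of increasing length compute

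$$A[u,v]=\min\Bigl\{\min_{u\le s<v}A[u,s]\,A[s+1,v],\ \min_{\substack{i\in M_1\cap[u,v]\\ l\in M_2}}B^{il}[u,i-1]\,\bigl(g_i^1+b_ic_{il}+U^l\bigr)\,B^{il}[i+1,v]\Bigr\},$$

and then, for all $i\in M_1$ and $l\in M_2$,

$$B^{il}[u,v]=\min\Bigl\{A[u,v],\ \min_{u\le j\le v}B^{il}[u,j-1]\,\bigl(b_j(c_{ji}+c_{il})+U\bigr)\,A[j+1,v]\Bigr\}.$$

Return $\min_{l,l'}\{g_l^2+A[1,n](l,l')\}$, and recover the plan by backtracking.

By induction, each finite entry of $A[u,v]$ is the cost of a plan with the indicated end labels. The same holds for $B^{il}[u,v]$, except that some nodes may lie in no block and use the route through $i$ and $l$. In the recurrence for $A$, these nodes join the block of $i$, and $U^l$ enforces $\zeta(i)=l$. Thus the returned value is at least the optimum.

Conversely, let $[u,v]$ be a union of blocks of the optimal plan. If the block of $u$ ends at $s<v$, then $[u,s]$ and $[s+1,v]$ are unions of blocks, since blocks do not alternate. The first option for $A[u,v]$ then applies. Otherwise one block contains both $u$ and $v$, and each gap between its consecutive nodes is a union of blocks. The second option then applies, with the recurrence for $B^{il}$ listing the nodes of this block and the gaps. By induction, the returned value is at most the optimum.

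There are $O(n^3m^2)$ matrix products, each taking $O(m^3)$ operations. ∎

## 6 Conclusion

We asked how far the exact algorithms for multistage location on trees depend on the fee being equal to the distance. For regular tariffs and every fixed $k\ge2$ the answer is complete. The algorithms extend to polygonal and step tariffs. For all other regular tariffs, a subtree may need unboundedly many outside facilities, and the problem is strongly NP-hard. On a path with a regular concave tariff that is not polygonal, two stages are polynomial and three are NP-hard.

Our lower bounds do not address the exponent 6 for the linear tariff itself. The reduction on a path uses numbers of exponential magnitude, so strong NP-hardness there remains open, for instance for $\varphi(s)=\sqrt s$. It would also be interesting to classify the nonconcave tariffs on a path.
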